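# Finite Test Sets Give Fast Rates for Non-Decomposable Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-decomposable metric can be optimized by learning a classifier that labels each test point separately, or by labeling the whole test set jointly. The two approaches are known to agree when the distribution is given and the test set is large. We show that as learning problems they differ polynomially. Take $m$ training examples, $n\ge2$ test points and a comparison class of $2^d$ classifiers. For the $F_1$ and Jaccard measures, the minimax regret of joint labeling is of order

$$\min\{(d/m)^{1/2},\ (d/m)^{2/3}+n^{1/4}(d/m)^{3/4}\}.$$

The only assumption is a lower bound on the frequency of positives. Against the same benchmark, every learner that returns a classifier has worst-case regret of order at least $m^{-1/2}$. For an arbitrary metric and fixed $n$, we identify an order $\kappa\in\{1,\dots,n,\infty\}$ such that joint labeling attains the rate $m^{-\kappa/(2\kappa-1)}$. This exponent is optimal for every strictly monotone metric.

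## 1. Introduction

Binary predictions are often scored by metrics computed from a whole test set, such as the F-measure, the Jaccard measure and the G-mean. Two frameworks have been developed for optimizing them. The Population Utility (PU) approach learns a classifier and applies it to each test point (Koyejo et al., 2014; Narasimhan et al., 2014). The Expected Test Utility (ETU) approach looks at all test inputs and chooses their labels together (Lewis, 1995; Natarajan et al., 2016). In the language of Vapnik (1998), the first is *inductive* and the second is *transductive*.

Ye et al. (2012) proved that the optimal predictions of the two frameworks are asymptotically equivalent for the F-measure. Dembczyński et al. (2017) extended this to a wide class of metrics. They also studied misspecified models, where their analysis favors PU: tuning a threshold on $m$ examples has regret $\tilde O(m^{-1/2})$, while their bound for ETU contains bias terms that do not vanish. Later ETU guarantees likewise depend on the error of a probability model (Schultheis et al., 2023; Kotłowski et al., 2026). Faster PU rates are known under smoothness and margin conditions (Chzhen, 2019).

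These results leave open whether the two approaches need the same amount of training data to reach the same test score. For the 0-1 loss, transduction and induction have essentially the same minimax rates (Tolstikhin & Lopez-Paz, 2016; Dughmi et al., 2024). We show that this fails for non-decomposable metrics, and that ETU has the advantage even when no model is correct.

**Contributions:** We score both kinds of learner by the expected test metric and compare both with the best classifier in a given class.

- For the $F_1$ and Jaccard measures, we determine the transductive minimax regret up to constants, jointly in the training size, test size and class size. Two test points already improve the rate from $m^{-1/2}$ to $m^{-2/3}$. For a fixed class size, the advantage lasts until the test set is as large as the training set (Section 3.1).
- We determine the optimal exponent for every strictly monotone metric and every fixed test size. Among standard metrics, the rate is $m^{-1/2}$ for accuracy and Matthews correlation, and $O(1/m)$ for the G-mean (Section 3.2).
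- We give an algorithm that selects two classifiers and lets the test set settle their disagreements (Section 4.1). For $F_1$ and Jaccard with thresholds on an arbitrary score, it runs in polynomial time (Section 4.2).

The closest earlier work in technique is that of Bousquet & Zhivotovskiy (2021). They obtain fast rates by abstaining where two nearly optimal classifiers disagree, provided abstention costs less than a random guess. Our selection step follows their idea and the star algorithm of Audibert (2007). Here no abstention is allowed, and the main task is to show that the metric itself supplies the required gain.

## 2. Preliminaries and Problem Setup

Examples $(x,y)\in X\times\{0,1\}$ are drawn i.i.d. from a distribution $P$. We call $P(y=1)$ its *prevalence*. The learner receives $m$ labeled examples and is tested on $n\ge2$ fresh ones.

A *metric* is a function $\Phi(C)\in[0,1]$ of the test confusion matrix $C=(\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN})$, whose entries are counts. We write $C+\mathrm{TP}$ for $C$ with one more true positive, and similarly for the other entries.

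### 2.1. Formal Definitions of Inductive and Transductive Regret

**Definition 1 (Rules and classifiers).** *A* rule *$b$ maps test inputs $\boldsymbol x\in X^n$ to a labeling in $\{0,1\}^n$, possibly at random. A* classifier *is a rule that applies one map, possibly randomized, independently to each input. The* ETU *of a labeling $s$ is $V(s)=\mathbb E_{\boldsymbol y|\boldsymbol x}[\Phi]$. The* utility *of a rule is $J(b)=J(b;P)=\mathbb E\,V(b(\boldsymbol x))$.*

**Definition 2 (Minimax regret).** *For an interval $I$ of prevalences, let*

$$R^{\rm tr}=\sup_{X,\,|\mathcal H|\le2^d}\ \inf_{\hat b}\ \sup_{P:\,P(y=1)\in I}\Big[\max_{h\in\mathcal H}J(h)-\mathbb E\,J(\hat b)\Big].$$

*Here $\mathcal H$ is a class of deterministic classifiers on $X$, and the infimum is over all learners mapping a training sample to a rule. Define $R^{\rm ind}$ in the same way, over learners that return a classifier, which need not belong to $\mathcal H$.*

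Every PU method is an inductive learner in this sense. Throughout, $1\le d\le m$ and $\varepsilon=\sqrt{d/m}$.

### 2.2. Well-behaved Performance Metrics

Our main examples are the *Tversky indices*

$$\Phi(C)=\frac{\mathrm{TP}}{\mathrm{TP}+\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}},\qquad \alpha,\beta>0,$$

with value $0$ when $\mathrm{TP}=0$. They include $F_1$ ($\alpha=\beta=\frac12$), all weighted F-measures ($\alpha+\beta=1$) and Jaccard ($\alpha=\beta=1$).

**Definition 3 (Monotonicity).** *A metric is* monotone *if replacing a false positive or false negative by a true positive or true negative never decreases it. It is* strictly monotone *if every such replacement increases it.*

The next notion measures how persistently two classifiers can both be optimal. Deterministic classifiers $h,g$ split $X$ into four *cells*, according to the value of $(h(x),g(x))$. A *configuration* $\pi$ lists the mass of each cell and its *level*, which is the probability of $y=1$ in that cell.

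For a test set whose points have given levels and predictions, define the *gap* as

$$2\max_sV(s)-V(h)-V(g)\ \ge0.$$

A *probe* is a point of level $\tau\in[0,1]$ with $h=1$ and $g=0$. Let $G_j(\pi,\tau)$ be the expected gap of a test set made of $j$ probes and $n-j$ independent draws from $\pi$.

**Definition 4 (Tie order).** *For $p\in(0,1)$, let $k\le n+1$ be the largest integer such that $G_0=\dots=G_{k-1}=0$ for some $\tau$ and some $\pi$ of prevalence $p$. The* tie order *$\kappa(\Phi,n,p)$ is $\infty$ if $k=n+1$, and $\max\{k,1\}$ otherwise.*

We write $\lesssim$, $\gtrsim$, $\asymp$ for comparisons up to constant factors, and $c,K$ for positive constants. In Theorem 1 and its proof, constants depend only on $\alpha,\beta,p_0$, and never on $n$. In Theorem 2 and Corollary 1, they may depend on $\Phi,n,p,\gamma$.

## 3. Separation of PU and ETU

Slow rates arise when two classifiers have almost the same utility but disagree often. Under a non-decomposable metric, such classifiers may tie on average without tying on every test set. A rule that sees the test set can then improve on their average, and the improvement can pay for the estimation error. The upper bounds below are proved in Section 4, and the remaining proofs are in the Appendix.

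### 3.1. The F-measure and the Jaccard Measure

Call a rule *admissible* for $(h,g)$ if it sees only the cells of the test points and keeps the common prediction wherever $h=g$. Let $J^\circ(h,g)$ be the largest utility of an admissible rule, and put

$$\omega_n(q)=\min\{q^2,\ q^{3/2}/\sqrt n\}.$$

**Lemma 1 (Gain from merging).** *Let $\Phi$ be a Tversky index and $u_0>0$. There are $c>0$ and $n_0$, depending only on $\alpha,\beta,u_0$, such that for all $n\ge n_0$, all $P$, and all deterministic $h,g$ with $P(h=1,y=1)\ge u_0$,*

$$J^\circ(h,g)\ \ge\ \frac{J(h)+J(g)}2+c\,\omega_n\big(P(h\ne g)\big).$$

*For $F_1$ and Jaccard one can take $n_0=2$.*

**Theorem 1.** *Let $I=[p_0,1]$ with $0<p_0<1$. Let $\Phi$ be $F_1$ or Jaccard with $n\ge2$, or any Tversky index with $n\ge n_0(\alpha,\beta,p_0)$. Then*

$$R^{\rm tr}\asymp\min\big\{\varepsilon,\ \varepsilon^{4/3}+n^{1/4}\varepsilon^{3/2}\big\},\qquad\text{whereas}\qquad m^{-1/2}\lesssim R^{\rm ind}\lesssim\varepsilon .$$

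*Both lower bounds hold even if the learner knows the distribution of $x$.*

**Remark 1.** *There are three regimes. The transductive rate is $(d/m)^{2/3}$ up to $n=(m/d)^{1/3}$, then $n^{1/4}(d/m)^{3/4}$ up to $n=m/d$, and $(d/m)^{1/2}$ beyond that. For fixed $d$, the two approaches have the same rate exactly when $n\gtrsim m$. Unlabeled data cannot close the gap, since the inductive bound allows a known input distribution.*

### 3.2. Arbitrary Metrics at a Fixed Test Size

We read $\kappa/(2\kappa-1)$ as $1/2$ when $\kappa=\infty$.

**Theorem 2.** *Fix a metric $\Phi$, a test size $n\ge2$ and $p\in(0,1)$. Let $\kappa=\kappa(\Phi,n,p)$ and $I=[p-\gamma,p+\gamma]$. For every sufficiently small $\gamma>0$:*

*(a) $R^{\rm tr}\lesssim(d/m)^{\kappa/(2\kappa-1)}$ and $R^{\rm ind}\lesssim(d/m)^{1/2}$.*

*(b) If $\Phi$ is strictly monotone, then $R^{\rm tr}\gtrsim m^{-\kappa/(2\kappa-1)}$ and $R^{\rm ind}\gtrsim m^{-1/2}$.*

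Thus transduction improves the rate for a strictly monotone metric if and only if its tie order is finite.

**Remark 2.** *The exponents $\kappa/(2\kappa-1)$ are familiar from learning under a noise condition (Tsybakov, 2004; Massart & Nédélec, 2006). There, $\kappa$ restricts the distribution. Here it is determined by the metric, the test size and the prevalence, and the noise is arbitrary.*

Several standard metrics are not strictly monotone, so we treat them directly. Undefined values are set to zero, and Matthews correlation is then rescaled to $[0,1]$.

**Corollary 1.** *For every fixed $d$, $n\ge2$ and $p\in(0,1)$, and all sufficiently small $\gamma$, the entries of Table 1 hold.*

| Metric | $\kappa$ | $R^{\rm tr}$ | $R^{\rm ind}$ |
|---|---|---|---|
| Accuracy, Matthews correlation | $\infty$ | $\Theta(m^{-1/2})$ | $\Theta(m^{-1/2})$ |
| $F_1$, Jaccard | $2$ | $\Theta(m^{-2/3})$ | $\Theta(m^{-1/2})$ |
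| G-mean | $1$ | $O(m^{-1})$ | $\Theta(m^{-1/2})$ |

*Table 1.* Minimax regret at a fixed test size.

## 4. Algorithms: Selection and Merging

Let $\hat P$ be the empirical distribution of the training sample, and let $\hat J(h)=J(h;\hat P)$. This quantity depends only on the training confusion matrix of $h$.

> **Algorithm 1** Select and Merge
>
> Input: a class $\mathcal H$, a training sample, and a nondecreasing bonus function $\omega\ge0$.
>
> 1. Add the all-positive classifier to $\mathcal H$.
> 2. Choose $\hat h\in\arg\max_{h\in\mathcal H}\hat J(h)$.
> 3. Choose $\hat g\in\arg\max_{g\in\mathcal H}\big[\hat J(g)+\omega(\hat P(g\ne\hat h))\big]$.
> 4. Return a rule $\hat b$ that merges $\hat h$ and $\hat g$, as specified below.

### 4.1. Regret Bounds

An *atom* is a set of examples on which $(h(x),g(x),y)$ takes a given value, for some $h,g\in\mathcal H$. Define

$$\xi=\sup_{\text{atoms }a}\Big|\sqrt{P(a)}-\sqrt{\hat P(a)}\Big|.$$

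We use the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). For a family of sets with growth function $S$, each of $\sup(P-\hat P)/\sqrt P$ and $\sup(\hat P-P)/\sqrt{\hat P}$ exceeds $t$ with probability at most $4S(2m)e^{-mt^2/4}$. There are at most $8\cdot4^{d+1}$ atoms, so

$$\mathbb E\,\xi^2\lesssim\varepsilon^2. \tag{1}$$

We will bound the regret by a function of $\xi$. We may assume that $\xi$ is below a small constant, since otherwise the regret is at most $1\lesssim\xi^2$.

Let $\|\cdot\|$ be the $\ell_1$ norm on the eight atoms of a pair $(h,g)$, and let $\|\cdot\|_D$ be its restriction to $D=\{h\ne g\}$.

**Lemma 2 (Localization).** *Let $P,P'$ be distributions on these atoms. In the setting of Theorem 1, assume that both have prevalence at least $p_0/2$. Suppose that either $b=g$, or $b$ is admissible and $P,P'$ have the same cell masses. Then $\Delta(\cdot)=J(b;\cdot)-J(h;\cdot)$ satisfies*

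$$|\Delta(P)-\Delta(P')|\lesssim\|P-P'\|_D+\max\{P(D),P'(D)\}\,\|P-P'\|.$$

Each atom satisfies $|P(a)-\hat P(a)|\le2\xi\hat P(a)^{1/2}+\xi^2$. Also, $q=P(D)$ and $\hat q=\hat P(D)$ satisfy $q\le2\hat q+8\xi^2$ and $\hat q\le2q+8\xi^2$. Writing $e(t)=\xi\sqrt t+\xi^2$, Lemma 2 gives, for all $h,g\in\mathcal H$,

$$\big|(J(g)-J(h))-(\hat J(g)-\hat J(h))\big|\lesssim e\big(\hat P(h\ne g)\big). \tag{2}$$

In particular $\hat h$ has regret $O(\xi)$, which proves the upper bounds on $R^{\rm ind}$. From now on, $q$ and $\hat q$ refer to the pair $(\hat h,\hat g)$.

**Lemma 3 (Selection).** *Suppose that*

$$J(\hat b)\ge\tfrac12\big(J(\hat h)+J(\hat g)\big)+\omega(\hat q)-O(e(\hat q)). \tag{3}$$

*Then $J(h)-J(\hat b)\le\sup_{0\le t\le1}\{Ke(t)-\omega(t)\}$ for every $h\in\mathcal H$.*

*Proof.* Let $r=\hat P(h\ne\hat h)$. By (2), (3) and the choice of $\hat g$,

$$\begin{aligned}
J(\hat b)-J(\hat h)&\ge\tfrac12\big(\hat J(\hat g)-\hat J(\hat h)\big)+\omega(\hat q)-O(e(\hat q))\\
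&\ge\tfrac12\big(\hat J(h)-\hat J(\hat h)\big)+\tfrac12\omega(r)+\tfrac12\omega(\hat q)-O(e(\hat q)).
\end{aligned}$$

Since $\hat J(h)\le\hat J(\hat h)$, the first term of the last line is at least $\hat J(h)-\hat J(\hat h)$. By (2), this is at least $J(h)-J(\hat h)-O(e(r))$. Rearranging proves the claim. ∎

**Merging for Tversky indices.** Let $\hat\eta_c$ be the training frequency of positives in cell $c$, chosen arbitrarily if the cell is empty. On each test set, $\hat b$ returns the admissible labeling of largest ETU under the levels $\hat\eta_c$.

*Proof of the upper bound in Theorem 1.* We first check that Lemma 1 applies to $\hat h$. Write $\hat p=\hat P(y=1)$ and $\hat u=\hat P(\hat h=1,y=1)$. The all-positive classifier gives $\hat J(\hat h)\gtrsim\hat p$. On the other hand, $\Phi\lesssim\mathrm{TP}/(\mathrm{TP}+\mathrm{FN})$, so

$$\hat J(\hat h)\lesssim n\hat u\ \mathbb E\frac1{1+\mathrm{Bin}(n-1,\hat p)}\le\frac{\hat u}{\hat p}. \tag{4}$$

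Hence $\hat u\gtrsim\hat p^2$. For small $\xi$, it follows that $P(\hat h=1,y=1)\ge u_0$ for a constant $u_0>0$.

Let $P'$ have the true cell masses $\mu_c$ and the estimated levels $\hat\eta_c$. The true levels $\eta_c$ satisfy

$$\mu_c(\eta_c-\hat\eta_c)=(1-\hat\eta_c)(P-\hat P)(c,1)-\hat\eta_c(P-\hat P)(c,0).$$

By Lemma 2, passing from $P$ to $P'$ therefore changes $J(b)-J(\hat h)$ by $O(e(\hat q))$, uniformly over admissible $b$. Since $\hat b$ is optimal under $P'$, we get $J(\hat b)\ge J^\circ(\hat h,\hat g)-O(e(\hat q))$.

Lemma 1 and the inequality $\omega_n(\hat q)\lesssim\omega_n(q)+\xi^2$ now give (3) with $\omega=c\,\omega_n$, for a small $c$. By Lemma 3, the regret is at most

$$\sup_{0\le t\le1}\{Ke(t)-c\,\omega_n(t)\}\lesssim\min\{\xi,\ \xi^{4/3}+n^{1/4}\xi^{3/2}\}.$$

The right side is concave and increasing in $\xi^2$, so (1) and Jensen's inequality finish the proof. ∎

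**Merging for arbitrary metrics.** For a general metric, the gain may require changing predictions on which $\hat h$ and $\hat g$ agree. We use a penalized max-min rule, analyzed through priors as in Foster et al. (2021). For a distribution $P'$ on the eight atoms of $(\hat h,\hat g)$, let

$$W(b,P')=J(b;P')-\tfrac12\big(J(\hat h;P')+J(\hat g;P')\big),\qquad \rho(P')=\sum_a\Big(\sqrt{P'(a)}-\sqrt{\hat P(a)}\Big)^2 .$$

Among all randomized rules that see only cells, let $\hat b$ maximize $\min_{P'}[W(b,P')+L\rho(P')]$, where $L$ is a large constant.

*Proof of Theorem 2(a).* The case $\kappa=\infty$ follows from $R^{\rm tr}\le R^{\rm ind}$, so let $\kappa$ be finite. The function $\sum_{j\le\kappa}G_j$ is continuous on a compact parameter space, and it is positive at prevalence $p$. For small $\gamma$, it is therefore at least a constant at all prevalences within $3\gamma$ of $p$.

Take a configuration $\pi$ with such a prevalence and with disagreement mass $t$. Exchanging $h$ and $g$ if necessary, the cell $(1,0)$ has mass at least $t/2$. Let $\tau$ be its level. Restricting to the event that the first $j$ test points fall in this cell gives $G_0(\pi)\ge(t/2)^jG_j(\pi,\tau)$. Hence

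$$G_0(\pi)\gtrsim t^\kappa. \tag{5}$$

There are finitely many deterministic rules on cells. By the minimax theorem, the value of the problem defining $\hat b$ is

$$\min_\nu\max_b\ \mathbb E_{P'\sim\nu}[W(b,P')+L\rho(P')].$$

Fix a prior $\nu$, and let $\bar P$ be its mean. The polynomial $W(b,\cdot)$ has bounded second derivatives, and

$$\mathbb E_\nu\|P'-\bar P\|_2^2\le\mathbb E_\nu\|P'-\hat P\|_2^2\le4\,\mathbb E_\nu\rho(P').$$

Thus $\mathbb E_\nu W(b,P')\ge W(b,\bar P)-K\,\mathbb E_\nu\rho(P')$. Choose $L\ge2K$. Since $\rho$ is convex and $\max_bW(b,\bar P)=\frac12G_0(\bar P)$, the inner maximum is at least

$$\tfrac12G_0(\bar P)+\tfrac L2\rho(\bar P).$$

If $\rho(\bar P)>\gamma^2/4$, this is at least a constant. Otherwise $\|\bar P-\hat P\|\le\gamma$, so for small $\xi$ the prevalence of $\bar P$ is within $3\gamma$ of $p$. Then (5) applies, and $\hat q\le2\bar P(D)+2\rho(\bar P)$. In both cases the inner maximum is at least $c\,\hat q^{\,\kappa}$.

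Taking $P'=P$ in the definition of $\hat b$, and using $\rho(P)\le8\xi^2$, proves (3) with $\omega(t)=ct^\kappa$. Lemma 3 bounds the regret by $O(\xi^{2\kappa/(2\kappa-1)})$. Now apply (1) and Jensen's inequality. ∎

### 4.2. Model Misspecification

Finiteness of $\mathcal H$ was used only in (1). Under the usual measurability conditions, all upper bounds therefore hold for classes of VC dimension $d$, with $d\log(em/d)$ in place of $d$.

In particular, let $\mathcal H$ consist of the thresholds on a fixed score, as in Section 4.2 of Dembczyński et al. (2017). The score may be arbitrarily wrong. For $F_1$ and Jaccard, Algorithm 1 selects two thresholds and estimates the frequency of positives in the three resulting bins. On each test set, it then decides how many points of the middle bin to accept.

All steps take time polynomial in $m$ and $n$. The regret against the best threshold is

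$$O\big((\log m/m)^{2/3}+n^{1/4}(\log m/m)^{3/4}\big),$$

with no bias term.

## 5. Conclusions and Future Work

The asymptotic equivalence of the optimal PU and ETU predictions does not extend to the cost of learning. For the F-measure, the Jaccard measure and the G-mean, joint labeling can compete with the best classifier using polynomially fewer training examples.

Several questions remain open. We have not tracked the dependence of the constants on the prevalence. The inductive lower bounds and Theorem 2(b) are sharp in $m$, but do not determine the dependence on $d$. For weighted F-measures other than $F_1$, Theorem 1 does not cover test sizes below $n_0$.

## A. Basic Estimates and Proof of Lemma 2

For a Tversky index, write $M=\mathrm{TP}+\alpha\mathrm{FP}+\beta\mathrm{FN}$ and $N=\mathrm{TP}+\mathrm{FN}$. Derivatives of $\Phi$ of order $j$ are $O(M^{-j})$, and $M\gtrsim N$. For single examples $o,o'$, this gives

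$$\begin{aligned}
|\Phi(C+o)-\Phi(C)|&\lesssim(1+N)^{-1},\\
|\Phi(C+o+o')-\Phi(C+o)-\Phi(C+o')+\Phi(C)|&\lesssim(1+N)^{-2}.
\end{aligned} \tag{6}$$

Both bounds are trivial when $N=0$. They also hold for a general metric at fixed $n$, after extending it by zero to smaller matrices. If $N$ is a sum of independent Bernoulli variables, Chernoff's bound gives $\mathbb E(1+N)^{-j}\lesssim(1+\mathbb EN)^{-j}$ for $j=1,2$. We use this whenever we average (6).

*Proof of Lemma 2.* Replace the law $P$ by $P'$ one test example at a time. At step $i$, let $F$ be the score of $b$ minus the score of $h$. Let $F_0$ be the same difference after deleting example $i$, with all other predictions unchanged. We claim that

$$|F-F_0|\lesssim\frac{\mathbb 1_{x_i\in D}}{1+N_{-i}}+\sum_{j\ne i}\frac{\mathbb 1_{x_j\in D}}{(1+N_{-i,-j})^2},$$

where subscripts mark omitted examples. If $x_i\in D$, apply the first bound of (6) to both scores. Otherwise, pass from the predictions of $h$ to those of $b$ one point at a time, and apply the second bound.

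Averaged over the other examples, the right side is $O\big((\mathbb 1_{x_i\in D}+\max\{P(D),P'(D)\})/n\big)$. The variable $F_0$ does not depend on $y_i$, and when $b=g$ it does not depend on $x_i$ either. Under either hypothesis, step $i$ therefore leaves $\mathbb EF_0$ unchanged. Integrate the bound against $|P-P'|$ and sum over $i$. ∎

**Switching one prediction.** Consider a point of level $\tau$, and let $C$ be the confusion matrix of the other points. Switching its prediction from $0$ to $1$ changes the ETU by $\mathbb E\Psi_\tau(C)$, where $\Psi_\tau=\tau\psi_+-(1-\tau)\psi_-$ and

$$\psi_+=\Phi(C+\mathrm{TP})-\Phi(C+\mathrm{FN}),\qquad\psi_-=\Phi(C+\mathrm{TN})-\Phi(C+\mathrm{FP}).$$

For the rest of this appendix, $\Phi$ is a Tversky index. Then

$$\psi_+=\frac{M-\mathrm{TP}+\beta\,\mathrm{TP}+\beta}{(M+1)(M+\beta)},\qquad\psi_-=\frac{\alpha\,\mathrm{TP}}{M(M+\alpha)}, \tag{7}$$

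with $\psi_-=0$ when $\mathrm{TP}=0$. The same formulas with $\alpha$ and $\beta$ exchanged give $\Phi(C+\mathrm{TP})-\Phi(C+\mathrm{FP})$ and $\Phi(C+\mathrm{TN})-\Phi(C+\mathrm{FN})$, for the same $M$. So $\Phi$ is monotone, and

$$\psi_+\gtrsim1/n,\qquad\psi_-\gtrsim\mathrm{TP}/n^2,\qquad\Phi(C+\mathrm{TP})-\Phi(C+\mathrm{FP})\gtrsim1/n. \tag{8}$$

Define the linear form $\ell(C)=\tau\big(\alpha(\mathrm{TP}+\mathrm{FP})+\beta N\big)-\alpha\,\mathrm{TP}$. A point with level $\eta$ and prediction $s$ contributes to its mean the amount

$$z(\eta,s)=\alpha s(\tau-\eta)+\beta\tau\eta .$$

In particular, a point of level $\tau$ contributes $\beta\tau^2$ whatever its prediction.

**Lemma 4.** *If the examples forming $C$ are independent and $\mu=\mathbb EM$, then*

$$\mathbb E\Psi_\tau(C)=\frac{\mathbb E\ell(C)+O(1)}{(1+\mu)^2}.$$

*Proof.* By (7), $\Psi_\tau=(\ell+O(1))/(1+M)^2$. The contribution of each example to $\ell$ is at most a constant times its contribution to $M$ in absolute value. Hence $|\ell|\lesssim M$, and both variables have variance $O(\mu)$. The event $M<\mu/2$ has probability at most $e^{-c\mu}$, so $\mathbb E(1+M)^{-2}\lesssim(1+\mu)^{-2}$.

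Expand $\ell/(1+M)^2$ to first order around $(\mathbb E\ell,\mu)$. The linear term has mean zero. On $M\ge\mu/2$ the second derivatives are $O((1+\mu)^{-3})$, and on $M<\mu/2$ the remainder is $O(1)$. The expected remainder is therefore $O((1+\mu)^{-2})$. ∎

**Swapping two predictions.** This is the exchange argument behind the probability ranking principle (Lewis, 1995). Suppose an accepted point has level $\tau$ and a rejected point has level $\tau'\ge\tau$. By monotonicity and (8), swapping their predictions gains

$$(\tau'-\tau)\,\mathbb E\big[\Phi(C+\mathrm{TP}+\mathrm{TN})-\Phi(C+\mathrm{FP}+\mathrm{FN})\big]\gtrsim(\tau'-\tau)/n. \tag{9}$$

## B. Proof of Lemma 1

Identify each input with its cell. In this appendix, the maximum in the gap is over admissible labelings. We must show that the expected gap is $\gtrsim\omega_n(q)$, where $q=P(h\ne g)$.

Let $A$ be the heavier disagreement cell and $A'$ the other, with levels $\tau$ and $\tau'$. Put $Q=nP(A)\ge nq/2$. Rename $h,g$ as $f_1,f_0$ so that $f_1=1$ on $A$.

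**Case 1: $Q\ge Q_0$, for a large constant $Q_0$.** Let $n_A$ and $n_{A'}$ count the test points in these two cells. For $r\in\{0,1\}$, let $Y_r=\sum_iz(\eta_i,f_r(x_i))$, where $\eta_i$ is the level of point $i$. Then $Y_1-Y_0=\alpha n_{A'}(\tau'-\tau)$.

Switching a point of $A$ does not change these sums. By Lemma 4 and $\mu\lesssim n$, there is a constant $K_0$ such that the following improvements are available, up to constant factors.

- From $f_1$, rejecting all points of $A$ gains $n_A(-Y_1-K_0)/n^2$ when this is positive.
- From $f_0$, accepting all points of $A$ gains $n_A(Y_0-K_0)/n^2$ when this is positive.
- From $f_1$, swapping $\min\{n_A,n_{A'}\}\ge n_An_{A'}/n$ pairs gains $n_A(Y_1-Y_0)/n^2$ when this is positive, by (9).

We also have

$$(-Y_1-K_0)_++(Y_0-K_0)_++(Y_1-Y_0)_+\ge\max\{|Y_0|,|Y_1|\}-K_0.$$

So the gap is at least $c\,n_A(|Y|-K_0)/n^2$, where $Y$ is the sum belonging to $h$. By symmetry, $\mathbb E[n_A|Y|]=Q\,\mathbb E|\beta\tau^2+Y'|$, where $Y'$ is a sum of $n-1$ independent copies of $z=z(\eta,h(x))$.

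We claim that $\mathbb E|Y'|\gtrsim\sqrt Q$. Put $\tau_0=\alpha u_0/(2(\alpha+\beta))$. If $\tau\le\tau_0$, then $\mathbb Ez\le\tau(\alpha+\beta)-\alpha u_0\le-\alpha u_0/2$, so $\mathbb E|Y'|\gtrsim n$. The same conclusion holds if $|\mathbb Ez|\ge\beta\tau_0^2/2$.

In the remaining case, $|z-\mathbb Ez|\ge\beta\tau_0^2/2$ on $A$. The Marcinkiewicz–Zygmund inequality states that $\mathbb E|\sum_iZ_i|\gtrsim\mathbb E(\sum_iZ_i^2)^{1/2}$ for independent centered variables. It yields

$$\mathbb E|Y'|\ge\tfrac12\mathbb E|Y'-\mathbb EY'|\gtrsim\mathbb E\sqrt{\mathrm{Bin}(n-1,P(A))}\gtrsim\sqrt Q .$$

For large $Q_0$, the expected gap is therefore $\gtrsim Q^{3/2}/n^2\gtrsim q^{3/2}/\sqrt n$.

**Case 2: $Q<Q_0$ and $n\ge n_0$, for a large constant $n_0$.** Now $q\le2Q_0/n$. A draw from the agreement region is thus a true positive with probability at least $u_0/2$.

Let $C$ be the confusion matrix of $n-2$ such draws, and let $o$ be the outcome of one more. Let $o_0$ and $o_1$ be the outcomes of an independent point of $A$ predicted $0$ and $1$.

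For $j=1,2$, with probability $\gtrsim Q^j$ the test set has exactly $j$ points in $A$ and none in $A'$. On these two events, the conditional means of $V(f_1)-V(f_0)$ are

$$v_1=\mathbb E\Psi_\tau(C+o),\qquad v_2=\mathbb E\Psi_\tau(C+o_0)+\mathbb E\Psi_\tau(C+o_1).$$

The gap is at least $|V(f_1)-V(f_0)|$, so its expectation is $\gtrsim Q^2(|v_1|+|v_2|)$. It suffices to show that $|v_1|+|v_2|\gtrsim n^{-2}$.

Let $\bar z=\mathbb E\ell(o)$. If $n|\bar z|$ exceeds a large constant, Lemma 4 gives $|v_1|\gtrsim n^{-2}$. Otherwise $\bar z=O(1/n)$. For large $n$ this forces $\tau\ge\tau_0/2$, and it also gives $\mathbb E|\ell(C)|\lesssim\sqrt n$.

Except with exponentially small probability, $M(C)\ge cn$. By (7), the function $\Psi_\tau-\ell/M^2$ has gradient $O(n^{-3})$ in that region. There, for any single example $o'$,

$$\Psi_\tau(C+o')-\Psi_\tau(C)=\frac{\ell(o')}{M^2}+O\Big(\frac{|\ell(C)|+1}{n^3}\Big).$$

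Since $\mathbb E\ell(o_0)=\mathbb E\ell(o_1)=\beta\tau^2$, for large $n_0$ we obtain

$$v_2-2v_1=2(\beta\tau^2-\bar z)\,\mathbb E\big[M^{-2}\mathbb 1_{M\ge cn}\big]+O(n^{-5/2})\gtrsim n^{-2}.$$

**Case 3: $2\le n<n_0$, for $F_1$ and Jaccard.** Constants may now depend on $n$. Some cell $B$ with $h=1$ has mass at least $u_0/2$ and level $\eta\ge u_0/2$. If $g=0$ on $B$, then a test set drawn entirely from $B$ has $V(g)=0$ and $V(h)\gtrsim1$, and we are done.

Otherwise, both classifiers accept $B$. Consider test sets with one or two points in $A$ and the rest in $B$. Each kind has probability $\gtrsim q^2$. Their gaps are continuous in $(\eta,\tau)\in[u_0/2,1]\times[0,1]$, so it suffices to show that the two gaps cannot both vanish.

Since $\alpha=\beta$, the quantities $\psi_\pm$ depend only on $T=\mathrm{TP}$ and $L=\mathrm{TP}+\mathrm{FP}+\mathrm{FN}$. Let $r(L,j)=\mathbb E\psi_-/\mathbb E\psi_+$ when $L$ is fixed and $T\sim\mathrm{Bin}(j,\eta)$. With $k=n-1$, we claim that

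$$r(k,k-1)<r(k,k),\qquad r(k-1,k-1)\le r(k,k)\le\eta. \tag{10}$$

Assume (10), and suppose the first gap vanishes. Then $\tau/(1-\tau)=r(k,k)$, so $0<\tau<1$. On the second test set, start from $f_0$ and accept one point of $A$. Given the label $y$ of the other point of $A$, the gain has the sign of $r(k,k)-r(k-1+y,k-1)$. By (10), the expected gain is positive. Hence the second gap is positive.

It remains to prove (10). For Jaccard, (7) gives $r(L,j)=\eta j/L$, with $r(L,0)=0$, and the claim follows. For $F_1$,

$$\psi_+=\frac{2(L+1)}{(L+T+1)(L+T+2)},\qquad\psi_-=\frac{2T}{(L+T)(L+T+1)} .$$

At $L=k$, the ratio $\psi_-/\psi_+$ is strictly increasing in $T$. The law $\mathrm{Bin}(k,\eta)$ strictly dominates $\mathrm{Bin}(k-1,\eta)$ in likelihood ratio, and weighting both by $\psi_+$ preserves this order. This proves the first inequality.

For the other two, put $s=1-\eta+\eta t$ and $w=ts$. From $\int_0^1t^i(1-t)\,dt=\frac1{(i+1)(i+2)}$ we get, for $k\ge1$,

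$$r(k,k)=\frac{\eta k\int_0^1w^k(1-t)s^{-1}\,dt}{(k+1)\int_0^1w^k(1-t)\,dt}.$$

Differentiation verifies that

$$\frac{d}{dt}\Big[-w^k\,\frac{\eta t(1-t)^2}{w'}\Big]=w^k(1-t)\Big[k+1-\frac ks-\chi(t)\Big],\qquad\chi(t)=\frac{(1-\eta)(1+\eta t)}{(1-\eta+2\eta t)^2}.$$

The boundary terms vanish. Hence

$$r(k,k)=\eta\Big(1-\frac{\mathbb E_k\chi}{k+1}\Big),$$

where $\mathbb E_k$ uses the density proportional to $w^k(1-t)$. The function $\chi$ is nonnegative and nonincreasing, and $w$ is increasing. So $\mathbb E_k\chi$ is nonincreasing in $k$. Together with $r(0,0)=0$, this proves (10). ∎

## C. Lower Bounds

We use the standard methods of Assouad and Le Cam. Within each construction, the distribution of $x$ is fixed.

### C.1. The Transductive Bound in Theorem 1

Let $X=\{0,1,\dots,d\}$ and $q\le\min\{1/2,1-p_0\}$. The input $0$ has mass $1-q$ and is surely positive. Each *ambiguous* input $i\ge1$ has mass $q/d$ and level $\tau+\delta\sigma_i$, where $\sigma\in\{\pm1\}^d$.

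Let $h_\sigma$ accept $0$ and the inputs with $\sigma_i=1$, and take $\mathcal H=\{h_\sigma\}$. By monotonicity, we may assume that the learner always accepts $0$.

Let $C^\circ$ consist of $n-1$ true positives, and put $\lambda=(\psi_++\psi_-)(C^\circ)\asymp1/n$. Choose $\tau$ as follows.

- If $nq\le1$, let $\Psi_\tau(C^\circ)=0$.
- If $nq>1$, let $(1-q)z(1,1)+q\beta\tau^2=0$. This equation has a root in $\big[\frac\alpha{\alpha+2\beta},\frac\alpha{\alpha+\beta}\big]$.

In both cases $\tau$ is bounded away from $0$ and $1$. We keep $\delta$ small enough that the same holds for $\tau\pm\delta$.

Take a test set with $j$ ambiguous points, labeled in any way. Accepting an ambiguous point with input $i$ gains

$$\mathbb E\Psi_\tau(C)+\delta\sigma_i\,\mathbb E(\psi_++\psi_-)(C).$$

Replace the other ambiguous points by true positives, one at a time. By (6), $\mathbb E(\psi_++\psi_-)(C)=\lambda+O((j-1)/n^2)$. When $nq\le1$, the same argument gives $\mathbb E\Psi_\tau(C)=O((j-1)/n^2)$. When $nq>1$, we have $(n-j)z(1,1)+j\beta\tau^2=(j-nq)\beta\tau^2/(1-q)$, so Lemma 4 gives

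$$\mathbb E\Psi_\tau(C)=O\big((|j-nq|+1+\delta j)/n^2\big).$$

Let $f$ be the classifier that accepts only $0$. Sum over the at most $j$ switches leading from $f$ to a rule $b$, and average over $j\sim\mathrm{Bin}(n,q)$. In both cases,

$$J(b)-J(f)=\delta\lambda\ \mathbb E\sum_{i:\,x_i\ne0}b_i\sigma_{x_i}+O\big(\omega_n(q)+\delta q^2\big).$$

Up to this error, $J(h_\sigma)-J(b)$ equals $\delta\lambda$ times the expected number of disagreements between $b$ and $h_\sigma$.

Draw $\sigma$ uniformly and put $\delta=c_1\varepsilon/\sqrt q$. Flipping one sign changes the law of the training sample by $O(mq\delta^2/d)=O(c_1^2)$ in Kullback–Leibler divergence. The test inputs carry no information about $\sigma$. For small $c_1$, Pinsker's inequality shows that the learner disagrees with $h_\sigma$ on each ambiguous test point with probability at least $1/4$. Its average regret is thus at least

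$$c\,\delta q-K\omega_n(q)-K\delta q^2 .$$

Choose $q=\theta c_1\min\{1,\max\{\varepsilon^{2/3},\varepsilon\sqrt n\}\}$ with $\theta,c_1\le1$. Then $\omega_n(q)\le\theta\delta q$, $\delta q^2\le\theta\delta q$ and $\delta\le\sqrt{c_1/\theta}$. Fix a small $\theta$ first, and then a small $c_1$. The regret is

$$\gtrsim\varepsilon\sqrt q\asymp\min\{\varepsilon,\ \varepsilon^{4/3}+n^{1/4}\varepsilon^{3/2}\}.\qquad∎$$

### C.2. A Two-Point Lemma

The remaining lower bounds use classes of two classifiers. It suffices to prove them for large $m$, because minimax regret is nonincreasing in $m$.

**Lemma 5.** *Let $P_0$ have constant conditional probability $\tau$ on a set $A$ of mass $q\ge1/m$, with $\tau$ bounded away from $0$ and $1$. Let $P_\delta$ change this value to $\tau+\delta$, and assume that its prevalence lies in $I$ for $|\delta|$ below a constant. Let $\mathcal B$ be either all rules or all classifiers, and let $J^*=\sup_{b\in\mathcal B}J(b;P_0)$. Suppose that*

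$$J(h;P_0)+J(g;P_0)\ge2J^*-\Gamma,\qquad\partial_\delta\big[J(h;P_\delta)-J(g;P_\delta)\big]_{\delta=0}\gtrsim q.$$

*Then every learner with values in $\mathcal B$ has worst-case regret at least $c\sqrt{q/m}-\Gamma/2$ against $\{h,g\}$.*

*Proof.* The ETU is affine in each point's level. By (6), $J_b(\delta)=J(b;P_\delta)$ satisfies $|J_b'|\le Kq$ and $|J_b''|\le Kq^2$ for every rule $b$. The total variation distance $t$ between the training laws under $P_{\pm\delta}$ is $O(\delta\sqrt{mq})$. Taylor expansion gives

$$\begin{aligned}
\mathbb E_\delta J_{\hat b}(\delta)+\mathbb E_{-\delta}J_{\hat b}(-\delta)&\le2J^*+2Kq\delta t+Kq^2\delta^2,\\
J_h(\delta)+J_g(-\delta)&\ge2J^*-\Gamma+cq\delta-Kq^2\delta^2 .
\end{aligned}$$

Subtract, and take $\delta$ to be a small constant times $(mq)^{-1/2}$. ∎

Suppose that $\Phi$ is monotone and that $h=1$, $g=0$ on $A$. Then $J_g'\le0$ and

$$J_h'=nq\,\mathbb E[\Phi(C+\mathrm{TP})-\Phi(C+\mathrm{FP})].$$

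So the derivative condition holds for strictly monotone metrics, and by (8) for Tversky indices.

### C.3. The Inductive Bounds

Put mass $2q$ uniformly on $[0,1]$, at level $\tau$. Put the remaining mass on inputs with sure labels.

- For Theorem 1, all these inputs are positive, and $2q=1-p_0$.
- For Theorem 2, a fraction $p$ of them is positive, and $2q=\gamma$.

By monotonicity, an optimal classifier may label the sure inputs correctly. Its utility is then a polynomial $\varphi_\tau(s)$ in the fraction $s$ of $[0,1]$ that it accepts, and $\varphi_\tau'(s)=2nq\,\mathbb E\Psi_\tau(C)$.

Uniformly in $s$ and $\tau$, we have $\mathbb E\psi_+\asymp\mathbb E\psi_-\asymp1/n$. This follows from (6) and (8) in Theorem 1, and from strict monotonicity in Theorem 2. So for a small constant $\tau_1$, the function $\varphi_\tau$ is decreasing at $\tau=\tau_1$ and increasing at $\tau=1-\tau_1$.

Consider the set of $\tau\in[\tau_1,1-\tau_1]$ for which $\varphi_\tau$ has a maximizer $s\le1/2$, and the set for which it has a maximizer $s\ge1/2$. These sets are closed and nonempty, and they cover the interval. Hence some $\tau$ has maximizers $s_0\le1/2\le s_1$.

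Within $[0,1]$, let $h$ accept $[0,s_1]$ and let $g$ accept $(1-s_0,1]$. Lemma 5 with $A=[0,1/2]$ and $\Gamma=0$ gives $R^{\rm ind}\gtrsim m^{-1/2}$. ∎

### C.4. The Transductive Bound in Theorem 2

Let $\kappa\ge2$, and take $(\pi,\tau)$ as in Definition 4. Since $G_1=0$, strict monotonicity forces $0<\tau<1$. Let $P_0$ mix $\pi$ with a new probe input of mass $q\le\gamma$. Then

$$2J^*-J(h)-J(g)=\sum_j\binom njq^j(1-q)^{n-j}G_j(\pi,\tau).$$

If $\kappa=\infty$, this sum is zero, and Lemma 5 with $q=\gamma$ gives the result. Otherwise the sum is $O(q^\kappa)$, so Lemma 5 gives regret at least $c\sqrt{q/m}-Kq^\kappa$. Take $q$ to be a small constant times $m^{-1/(2\kappa-1)}$.

If $\kappa=1$, start with sure labels of prevalence $p$. Add an input of mass $1/m$ whose label is either surely $0$ or surely $1$, and let $\mathcal H$ contain the two corresponding error-free classifiers. With probability at least $1/4$, this input is absent from training. Averaged over the two cases, the learner then mislabels it half of the time. Any error costs a constant, by strict monotonicity, so the regret is $\gtrsim1/m$. ∎

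## D. Proof of Corollary 1

The upper bounds follow from Theorem 2(a) once $\kappa$ is known.

**Accuracy.** This metric is strictly monotone. Sure labels with $h=g=y$, together with $\tau=1/2$, make every $G_j$ vanish. So $\kappa=\infty$, and Theorem 2(b) applies.

**Matthews correlation.** With $k=\mathrm{TP}+\mathrm{FP}$, the metric before rescaling is

$$\Phi=\frac{n\,\mathrm{TP}-kN}{\sqrt{k(n-k)N(n-N)}}.$$

If all levels equal $p$, then $\mathbb E[\Phi\mid k,N]=0$ for every labeling. All labelings tie, so $\kappa=\infty$.

Apply Lemma 5 to this distribution, with $P(A)=1/2$, $h=\mathbb 1_A$, $g=0$ and $\Gamma=0$. Differentiating the likelihood gives

$$p(1-p)J_h'(0)=\mathbb E[\Phi\cdot(\mathrm{TP}-kp)]=\mathbb E[\Phi\cdot(\mathrm{TP}-kN/n)]>0,$$

while $J_g$ is constant. Hence $R^{\rm ind}\ge R^{\rm tr}\gtrsim m^{-1/2}$.

**$F_1$ and Jaccard.** Suppose $\kappa\ge3$. The mixture in Appendix C.4 then has expected gap $O(q^3)$ and disagreement mass at least $q$. The utility of $h$ is within $O(q^3)$ of the optimum, so the argument in (4) bounds $P(h=1,y=1)$ from below. As $q\to0$, this contradicts Lemma 1. Thus $\kappa\le2$.

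For the converse, take a single cell of level $p$ with $h=g=1$. Put $k=n-1$ and choose $\tau/(1-\tau)=r(k,k)$, with $\eta=p$. By (10), $0<\tau<p$.

Both metrics have the form $\phi(T/L)$, with $\phi$ concave and increasing. Let $T_j$ count the positives among $j\ge1$ accepted points of this cell.

- With no probe, the score is at most $\phi(T_j/j)$. Since $\mathbb E[T_j/j\mid T_n]=T_n/n$, Jensen's inequality shows that accepting all points is optimal.
- With one rejected probe of label $y$, the score is at most $\phi\big(\frac{T_j}j\cdot\frac k{k+y}\big)$. The same argument bounds the ETU by $V(g)$.
- With one accepted probe, any labeling other than $h$ is improved by the swap (9).

Our choice of $\tau$ gives $V(h)=V(g)$ on test sets with one probe. Thus $G_0=G_1=0$ and $\kappa=2$. Both lower bounds now follow from Appendices C.3 and C.4, using (8) in place of strict monotonicity.

**G-mean.** Here $\Phi=\sqrt{\mathrm{TP}\cdot\mathrm{TN}/(N(n-N))}$. Suppose $G_0=0$. On a test set drawn from one cell, $h$ and $g$ are constant and score zero. The optimum must then be zero too, so every cell of positive mass has level $0$ or $1$. Both levels occur, and optimality on test sets containing both forces $h=g=y$.

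With one probe and $n-1$ sure positives, $h$ scores zero, while rejecting the probe scores $1-\tau$. With $n-1$ sure negatives, $g$ scores zero, while accepting the probe scores $\tau$. Hence $G_1>0$ and $\kappa=1$.

Finally, the G-mean is monotone. In Appendix C.3, the other $n-1$ examples are all true negatives with constant probability, and then $\psi_+=\Phi(C+\mathrm{TP})-\Phi(C+\mathrm{FP})=1$. They are all true positives with constant probability, and then $\psi_-=1$. These facts replace strict monotonicity in that proof, so $R^{\rm ind}\gtrsim m^{-1/2}$. ∎
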